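# Confidence ellipsoids in quantum state tomography: computational complexity for a fixed measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence ellipsoid for a quantum state may contain matrices with negative eigenvalues. Suess, Rudnicki, Maciel and Gross showed that detecting this is NP-hard if an adversary chooses both the shape and the center of the ellipsoid, with exponential precision. In an experiment, however, the measurement is fixed and the data are random. We determine how far hardness extends to this situation. First, fix any informationally complete single-site measurement with algebraic entries, and apply it to every site of a many-body system. For the standard confidence ellipsoid, the problem is NP-hard under randomized reductions, even on typical data from a worst-case true state, with a number of samples polynomial in the dimension. Second, we classify all fixed shapes at inverse-polynomial precision, using an approximate rank $s$ of an associated quartic form. In dimension $d$, the problem has circuits of size $d^{O(s+1)}$. Conversely, at a polynomially finer precision, the clique problem on $s^{\Omega(1)}/\log d$ vertices reduces to it by polynomial-size circuits. If clique requires circuits of size $\exp(n^{\Omega(1)})$, this identifies exactly which families of shapes admit quasi-polynomial circuits.

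## 1 Introduction

An experiment in quantum state tomography (QST) should produce an estimate together with an error region. The simplest region is the ellipsoid suggested by the central limit theorem. If it lies inside state space, positivity removes nothing from it, and its volume is given by a determinant. Otherwise it can be truncated without loss of coverage. A first step toward using positivity is therefore to decide which case has occurred.

Suess, Rudnicki, Maciel and Gross [1] proved two facts about this decision. For balls, it is an eigenvalue computation [1, Lemma 2]. For a specially designed family with two different radii, it is NP-hard [1, Theorem 2]. These facts leave open what happens for other shapes, including those produced by common experiments.

We give two answers. Theorem 1 shows that every scheme repeating one informationally complete measurement on each site leads to an NP-hard problem, under randomized reductions. Local Pauli tomography is an example. The data need not be adversarial: it suffices to choose the true state and run the experiment.

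Theorems 2 and 3 treat an arbitrary fixed shape at inverse-polynomial precision. The tractability of balls extends to shapes whose width is approximately a function of a few quadratic forms. Every other shape encodes the clique problem, with a number of vertices polynomially related to the number of forms needed, up to logarithms. This second reduction is non-uniform.

The remainder of the introduction explains the setting and reviews related work. Section 2 treats local measurements, and Section 3 treats arbitrary shapes. The longer proofs are in the appendices.

### 1.1 The need for a fixed measurement

Three features separate the hard instances of [1] from an experiment.

1. The radii depend on the instance being encoded. An algorithm designed for one apparatus need not handle them.
2. The reduction starts from number partitioning, which is only weakly NP-hard. It gives no lower bound at inverse-polynomial precision.
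3. The center is placed exactly, whereas a measured center fluctuates. The outlook of [1] asks for lower bounds that avoid a worst case over the data.

Theorem 1 removes all three features for this problem. As in [1], running times are measured against the Hilbert space dimension $d$.

### 1.2 Ellipsoids and positivity

Let $\mathcal S^+$ be the set of $d\times d$ density matrices. A *shape* is a set

$$
\mathcal E=\Big\{\sum_{i=1}^{d^2-1}R_iu_i\sigma_i:\ |u|\le1\Big\},\qquad \sum_iR_i^2=\frac14,
$$

where the $\sigma_i$ are traceless Hermitian matrices with $\operatorname{tr}\sigma_i\sigma_j=2\delta_{ij}$. The normalization only fixes a scale. The *width form* of $\mathcal E$ is

$$
F(\psi)=\sum_iR_i^2\langle\psi|\sigma_i|\psi\rangle^2 .
$$

By Cauchy–Schwarz, the smallest eigenvalue occurring in the ellipsoid $\hat\varrho+t\mathcal E$ is

$$
\mu(\hat\varrho,t)=\min_{|\psi|=1}\Big(\langle\psi|\hat\varrho|\psi\rangle-t\sqrt{F(\psi)}\Big).\tag{1}
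$$

Thus the ellipsoid lies in $\mathcal S^+$ exactly when $\mu\ge0$.

Throughout, a *form* is a real homogeneous polynomial, and $\mathbb C^d$ is regarded as $\mathbb R^{2d}$. We identify a form with its symmetric coefficient tensor. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_\infty$. Each form $\langle\psi|\sigma_i|\psi\rangle$ is traceless and has norm 2. Hence, for a standard Gaussian vector $g\in\mathbb R^{2d}$,

$$
\|F\|\le1,\qquad \mathbb E F(g)=2.\tag{2}
$$

### 1.3 State of the art

The closest earlier result is [1], which builds on the hardness of robust semidefinite feasibility [2]. Both let the uncertainty set vary with the input. Efficiently described confidence regions have since been developed, including polytopes [3] and ellipsoids [4]. Large-sample approximations to credible regions treat the truncated and untruncated cases separately [5]. Meiburg [6] proved strong inapproximability for a different task, likelihood-based inference over pure states, with the measurements part of the input. We know of no earlier hardness result for ellipsoid containment under a prescribed measurement.

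Several ingredients are borrowed. Graphs are encoded using the Motzkin–Straus theorem [7], in the manner of Nesterov's reduction for cubic forms [8]. Our upper bound is a short application of the algorithm of Grigoriev and Pasechnik [9], which extends work of Barvinok [10].

The idea that a polynomial of high rank restricts to every small polynomial is due to Kazhdan and Ziegler [11]; see also [12]. Those theorems concern algebraically closed fields and cannot hold as stated for the nonnegative form $F$. We prove the real, quantitative substitute needed here. It uses the contraction estimates behind central limit theorems for Gaussian chaos [13], together with a decomposition in the spirit of regularity lemmas for Gaussian polynomials [14–16].

## 2 Local Measurements

### 2.1 Confidence ellipsoids from linear inversion

Fix an informationally complete POVM on $\mathbb C^D$, $D\ge2$, with finitely many nonzero effects. Apply it to each of $L$ sites, so that $d=D^L$, and denote the product effects by $\Pi_o$. Measuring each qubit in a random Pauli basis is one example. A product of tetrahedral POVMs is another.

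The frame operator and the single-shot estimates are [17]

$$
\mathcal F(X)=\sum_o\frac{\operatorname{tr}(\Pi_oX)}{\operatorname{tr}\Pi_o}\,\Pi_o,\qquad X_o=\frac{\mathcal F^{-1}(\Pi_o)}{\operatorname{tr}\Pi_o}.
$$

Each $X_o$ has unit trace, and its expectation is the true state. For Pauli measurements these are the classical shadows of [18].

From $N$ independent outcomes, form the sample mean $\hat\varrho$ and the empirical covariance $\hat\Sigma$ of the $X_o$. The standard (Wald) ellipsoid at level $\alpha\in(0,1)$ is

$$
\mathcal C=\big\{\hat\varrho+\chi N^{-1/2}\,\hat\Sigma^{1/2}u:\ u=u^\dagger,\ \|u\|\le1\big\}.\tag{3}
$$

Here $\chi^2$ is the $\alpha$-quantile of the chi-squared distribution with $d^2-1$ degrees of freedom. For fixed $\alpha$, Chebyshev's inequality gives $\chi=d+O(1)$. Both the center and the shape of $\mathcal C$ are computed from the data.

### 2.2 Computational intractability for typical data

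**Problem 1.** Given $L$ and the $N$ observed outcomes, decide whether $\mathcal C\subset\mathcal S^+$.

**Theorem 1.** *Fix $\alpha$ and a single-site POVM as above, with algebraic entries. There is a randomized polynomial-time algorithm that maps a graph $\Gamma$ on $n$ vertices and an integer $2\le j\le n$ to numbers $L,N$ and a full-rank state $\varrho_0$, with $d,N\le n^{O(1)}$. With probability at least $0.98$, its output has the following property. If $N$ copies of $\varrho_0$ are measured, then with probability at least $0.99$,*

$$
\mathcal C\not\subset\mathcal S^+\quad\Longleftrightarrow\quad\Gamma\text{ has a clique of size }j .
$$

*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time $\operatorname{poly}(d,N)$ solves Problem 1 with probability at least $2/3$ for every $L$, $N$ and true state. This probability includes the randomness of the data.*

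The last assertion follows by simulating the experiment, which has only $d^{O(1)}$ possible outcomes per shot.

The proof, given in Appendix C, has three steps.

1. We take the shape belonging to the maximally mixed state. We find a subspace on which its width form is a multiple of $|y|^4$ plus a small polynomial encoding cliques.
2. We give $\varrho_0$ very small eigenvalues on a part of this subspace, selected by $\Gamma$. On the complement it is maximally mixed.
3. We compare the encoded signal with the statistical noise. Up to powers of $n$, the fluctuations of the center and the change in covariance have relative size $1/d$. For a product measurement, the signal has relative size $d^{-1+c}$ with $c>0$. It dominates once $d$ is a large enough power of $n$.

## 3 Arbitrary Shapes

### 3.1 Shapes of small rank

We now fix a shape $\mathcal E$, as in the Gaussian model of [1], and a precision $0<\delta\le1/2$.

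**Problem 2.** Given $\hat\varrho\in\mathcal S^+$ and $0\le t\le d$, specified with $O(\log(d/\delta))$ binary digits per number and satisfying $|\mu(\hat\varrho,t)|\ge\delta$, decide whether $\hat\varrho+t\mathcal E\subset\mathcal S^+$.

For $t>d$, the diameter of the ellipsoid already exceeds that of $\mathcal S^+$. Since the shape is known before any data are taken, we allow unlimited preprocessing of it. The appropriate cost is then Boolean circuit size.

**Definition 1.** The *approximate rank* $s_\eta(\mathcal E)$ is the least $s$ for which there are quadratic forms $p_1,q_1,\dots,p_s,q_s$ on $\mathbb R^{2d}$ such that, on the unit sphere,

$$
|p_i|\le1,\qquad |q_i|\le1,\qquad\Big|F-\sum_{i=1}^sp_iq_i\Big|\le\eta .
$$

Always $s_\eta\le d^2$, and a ball has $s_\eta\le1$.

**Theorem 2.** *Let $\eta=(\delta/3d)^2$ and $s=s_\eta(\mathcal E)$. Problem 2 has circuits of size $d^{O(s+1)}\operatorname{polylog}(2/\delta)$.*

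*Proof.* Round the forms in Definition 1 to $O(\log(d/\delta))$ digits, so that $\tilde F=\sum_ip_iq_i$ is within $2\eta$ of $F$ on the sphere. Then $t^2|F-\tilde F|<\delta^2/4$ there. Put $h=\langle\psi|\hat\varrho|\psi\rangle\ge0$.

If $\mu\le-\delta$, some unit vector satisfies $t^2\tilde F\ge(h+\delta)^2-\delta^2/4\ge(h+\delta/2)^2$. If $\mu\ge\delta$, every unit vector satisfies $t^2\tilde F<h^2+\delta^2/4\le(h+\delta/2)^2$. So it suffices to decide whether

$$
(|\psi|^2-1)^2+\big(t^2\tilde F-(h+\delta/2)^2-z^2\big)^2
$$

has a zero $(\psi,z)\in\mathbb R^{2d+1}$. This is a quartic polynomial in $2s+3$ quadratic forms.

By [9, Theorem 1.2 and Corollary 1.6], one can decide whether an integer polynomial of degree $e$ in $k$ quadratic polynomials of $v$ variables has a real zero using $(ev)^{O(k)}$ arithmetic operations. Bit lengths grow by at most a factor $(ev)^{O(k)}$. The claim follows. ∎

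For example, assign radii $R_x,R_y,R_z$ to the real off-diagonal, imaginary off-diagonal and diagonal members of the generalized Bloch basis used in [1]. Direct summation gives

$$
F=\Big(R_x^2+R_y^2-\frac{2R_z^2}{d}\Big)|\psi|^4+(R_x^2-R_y^2)\,|\psi^T\psi|^2+2(R_z^2-R_x^2)\sum_k|\psi_k|^4 .
$$

The hard instances of [1] have $R_x>R_y=R_z$. Exchanging the roles of $x$ and $y$ gives $s_\eta\le3$, and the problem becomes tractable for any ratio of the radii. Thus anisotropy alone does not cause hardness.

### 3.2 Computational intractability

The next theorem shows that small approximate rank is the only source of tractability, up to polynomial losses in the rank.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0<\eta\le1/2$, and let $\mathcal E$ be any shape with*

$$
s_\eta(\mathcal E)>\big(n\log(d/\eta)\big)^C .
$$

*Then a circuit of size $\operatorname{poly}(d,\log(1/\eta))$ maps every $n$-vertex graph $\Gamma$ and every $2\le j\le n$ to an instance of Problem 2 for $\mathcal E$, with $\delta=(\eta/d)^C$. The resulting ellipsoid leaves $\mathcal S^+$ exactly when $\Gamma$ has a clique of size $j$.*

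**Corollary.** *Assume that clique on $n$ vertices requires circuits of size $\exp(n^{\Omega(1)})$ for all large $n$. For any family of shapes $(\mathcal E_d)$, the following are equivalent.*

1. *For every $c>0$, Problem 2 with $\delta=d^{-c}$ has circuits of size $\exp((\log d)^{O(1)})$.*
2. *For every $c>0$, $s_{d^{-c}}(\mathcal E_d)\le(\log d)^{O(1)}$.*

*The equivalence also holds with $d^{o(1)}$ in place of $(\log d)^{O(1)}$ in both statements.*

*Proof.* Theorem 2 gives $2\Rightarrow1$. If statement 2 fails for some $c$, apply Theorem 3 with $\eta=d^{-c}$. Along a sequence of dimensions, $n$ can be taken to exceed every power of $\log d$ or, in the second version, a fixed power of $d$. Statement 1 at precision $d^{-C(c+1)}$ then contradicts the assumption. ∎

To prove Theorem 3, we split $F$ into a part of small rank and a remainder, on a subspace of small codimension. There are three cases.

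1. If the remainder is not negligible, it encodes cliques, while the part of small rank is held almost constant.
2. If the remainder is negligible, a cubic form coupling the subspace to its complement may encode cliques instead.
3. If neither happens, $F$ has small approximate rank.

The details are in Appendix D.

## 4 Conclusion & Outlook

The intractability found in [1] does not depend on a specially designed measurement or on exceptional data. It occurs for every local scheme in Theorem 1. For fixed shapes, the Corollary shows, under its circuit assumption, how far the tractable case of balls can be extended.

These results are asymptotic, and their exponents are large. They concern inverse-polynomial precision and do not exclude constant-factor approximations to the largest admissible dilation $t$. The true state in Theorem 1 is still chosen in the worst case. Finally, for ranks that are unbounded but polylogarithmic, we have not decided when the quasi-polynomial upper bound can be made polynomial.

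## Appendix A. Encoding Graphs

By adding isolated vertices, we may assume that $n$ exceeds any required constant. Put $m=1+n+\binom n2$, and assume $200\le m<d$. Label the coordinates of $\mathbb C^m$ as $y_0$, $y_u$ and $y_{uv}$, where $u<v$ are vertices. Define

$$
G_3(y)=\operatorname{Re}\sum_{u<v}\bar y_{uv}y_uy_v,\qquad G_4(y)=\operatorname{Re}\Big(\bar y_0\sum_{u<v}\bar y_{uv}y_uy_v\Big).
$$

Both have absolute value at most 1 on the unit sphere.

**Definition 2.** A matrix $T\in\mathbb C^{d\times m}$ is an *encoding of strength $\lambda>0$* if $\|T\|\le d$ and, for some constant $\theta_0$,

$$
|F(Ty)-\theta_0-\lambda G_4(y)|\le\lambda/m^2\qquad\text{whenever }|y|=1.
$$

For a graph $\Gamma$, obtain $T_\Gamma$ by setting to zero the columns of $T$ indexed by non-edges. For $0<\varepsilon\le\lambda d^{-6}$, put

$$
H=(T_\Gamma T_\Gamma^\dagger+\varepsilon^2I)^{-1},\qquad \nu=\max_{\psi\ne0}\frac{F(\psi)}{\langle\psi|H|\psi\rangle^2}.\tag{4}
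$$

Finally, let $\phi_j=\frac18\sqrt{(1-1/j)/2}$ and $\theta=\theta_0+\lambda(\phi_j+\phi_{j-1})/2$.

**Lemma 1.** *If $\Gamma$ has a $j$-clique, then $\nu\ge\theta+\lambda/(400m)$. Otherwise $\nu\le\theta-\lambda/(400m)$. Moreover, $\lambda/40\le\theta\le d^4$.*

*Proof.* Let $\omega$ be the clique number. The Motzkin–Straus theorem [7] states that the maximum of $\sum_{uv\in\Gamma}x_ux_v$ over probability vectors is $(1-1/\omega)/2$.

Consider unit vectors $y$ vanishing on non-edges. Let $x,x',x''$ be the squared norms of their $y_0$ part, edge part and vertex part. By Cauchy–Schwarz, the maximum of $G_4$ for these norms is $\sqrt{xx'}\,x''\sqrt{(1-1/\omega)/2}$. The best choice is $(x,x',x'')=(\frac14,\frac14,\frac12)$, which gives $\phi_\omega$.

We have $\phi_j-\phi_{j-1}\ge1/(16\sqrt2\,n^2)\ge1/(46m)$. Hence $\max_{|y|=1}F(T_\Gamma y)$ lies on the asserted side of $\theta$, at distance at least $\lambda/(200m)$.

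The set $\{\psi:\langle\psi|H|\psi\rangle\le1\}$ equals $\{T_\Gamma y+\varepsilon z:|y|^2+|z|^2\le1\}$. By (2), $\nu$ therefore differs from the preceding maximum by at most $15\varepsilon d^3\le\lambda/(400m)$.

The complete graph shows that $\theta\le d^4$. Since $F\ge0$ and $G_4$ has zeros on the sphere, $\theta_0\ge-\lambda/m^2$. Together with $\phi_2=1/16$, this gives $\theta\ge\lambda/40$. ∎

## Appendix B. Constructing Encodings

For a form $f$ of degree $k$, let $\operatorname{fl}(f)$ be the largest operator norm among its flattenings, that is, the matrices obtained by dividing its $k$ indices into two nonempty groups. Write $f\otimes_ef'$ for the contraction of $e$ indices of two tensors. Then

$$
\|f\otimes_ef'\|\le\operatorname{fl}(f)\,\|f'\|\qquad(0<e<k).\tag{5}
$$

The Wick polynomial of $f$ is ${:}f{:}=e^{-\Delta/2}f$, where $\Delta$ is the Laplacian. For $k\le4$,

$$
f={:}f{:}+\tfrac12\,{:}\Delta f{:}+\tfrac18\Delta^2f .\tag{6}
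$$

The last term is $\mathbb Ef(g)$ for $k=4$ and vanishes for $k\le3$.

The following lemma moves a Gaussian vector slightly. The move steers a family of forms toward prescribed values and solves a system of quadratic equations exactly. The parameter $y$ is uniformly distributed on the unit sphere of $\mathbb C^m$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $k\in\{3,4\}$, let $C_0\le a\le b$ be integers, and suppose the following forms on a Euclidean space are given:*

- *orthonormal quadratic forms $B_1,\dots,B_{b'}$, with $b'\le b$ and $\operatorname{fl}(B_l)\le b^{-10}$;*
- *forms $f_*$ and $f_y$ of degree $k$, each satisfying $\|f\|\le1$, $\operatorname{fl}(f)\le a^{-10}$, and $\|f\otimes_2B_l\|\le b^{-10}$ for all $l>a$;*
- *forms $p_y$ of degree $k-2$ with $\|p_y\|\le b^{-10}$.*

*With probability at least $0.99$ over a standard Gaussian vector $g$, there is a point $x$ with $|x-g|\le C_0b^2$ such that*

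$$
{:}B_l{:}(x)=0\ \text{ for all }l,\qquad \mathbb E_y\big({:}f_y{:}(x)+{:}p_y{:}(x)-a\langle f_y,f_*\rangle\big)^2\le C_0 .
$$

*Given $g$, this point is obtained by iterating an explicit quadratic map with contraction factor at most $1/2$.*

*Proof.* All implied constants are absolute. Put $h_0=\nabla{:}f_*{:}(g)$ and $h_l=\nabla{:}B_l{:}(g)$. For a list $J=(l_1,\dots,l_i)$, define

$$
S(f;J)=D^i{:}f{:}(g)[h_{l_1},\dots,h_{l_i}].
$$

Represent this expression by a star with center $f$, whose leaves are the forms defining the $h_{l}$. Each leaf shares one index with the center. All other indices carry Gaussian vectors, Wick ordered within each tensor.

The diagram formula [19, Theorem 3.12] expresses the expectation of a product of Wick products as the sum over all pairings that join no factor to itself. Thus $\mathbb ES(f;J)^2$ is a sum of $O(1)$ contractions of two copies of the star, with bounded coefficients and with no tensor contracted with itself.

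Repeated Cauchy–Schwarz bounds such a contraction by the product of the norms of its tensors. Before using this bound, we merge the center of each star with one chosen leaf, along all their shared indices, and apply (5) or the hypotheses. This gives the following estimates in $L^2(g)$.

- Let $J$ be nonempty and $J\ne(0)$. Every leaf shares fewer than $k$ indices with the center, so $S(f_y;J)=O(a^{-10})$. If $J$ contains an index $l>a$, choosing that leaf gives $O(b^{-10})$.
- We have $S(f_y;0)=k\,k!\,\langle f_y,f_*\rangle+O(a^{-10})$. Indeed, the first term is the mean. The variance contains only pairings that connect the two stars, and in those, center and leaf share fewer than $k$ indices.
- In the same way, $S(B_l;l')=4\delta_{ll'}+O(b^{-10})$ for $l'\ge1$.
- The quantity $S(B_l;0)=S(f_*;l)$ is $O(a^{-10})$, and is $O(b^{-10})$ if $l>a$.
- If $|J|=2$, each leaf shares exactly one index with the center $B_l$. Hence $S(B_l;J)=O(b^{-10})$.
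- We have $S(p_y;J)=O(b^{-10})$ for every $J$, including the empty list.

There are $O(b^4)$ error terms. All but $O(a^4)$ of them have the bound $O(b^{-10})$, and the exceptions involve only indices at most $a$.

Put $w_l=1+|{:}B_l{:}(g)|$. By Markov's inequality, the following hold together with probability at least $0.99$. The $L^2(y)$ norms of the exceptional errors sum to $O(a^{-6})$, those of the other errors sum to $O(b^{-6})$, and

$$
\mathbb E_y\,{:}f_y{:}(g)^2=O(1),\quad \sum_{l\le a}w_l=O(a),\quad \sum_lw_l=O(b),\quad\sum_l|h_l|=O(b).
$$

Fix such a $g$. Set $\xi_0=a/(k\,k!)$ and $x(\xi)=g+\sum_{l\ge0}\xi_lh_l$, where $|\xi_l|\le w_l$ for $l\ge1$. On this box, Taylor's formula gives

$$
\xi_l-\tfrac14\,{:}B_l{:}(x(\xi))=-\tfrac14\,{:}B_l{:}(g)+O(a^{-5}+b^{-4}).
$$

The map given by the left side has Lipschitz constant $O(b^{-5})$ in the maximum norm. For large $C_0$, it is therefore a contraction of the box into itself. Its fixed point satisfies all the quadratic equations, and $|x-g|=O(b^2)$.

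At this point, Taylor's formula also gives

$$
{:}f_y{:}(x)+{:}p_y{:}(x)={:}f_y{:}(g)+a\langle f_y,f_*\rangle+O(a^4a^{-6}+b^4b^{-6})
$$

in $L^2(y)$. This proves the lemma. ∎

We next apply this to matrices. Call a form of degree $k\in\{3,4\}$ *balanced* if it is the real part of a polynomial of degree 2 in $\psi$ and degree $k-2$ in $\bar\psi$. The word *invariant* refers to the rotations $\psi\mapsto e^{i\varphi}\psi$. Invariant quartic forms and their directional derivatives are balanced. From now on,

$$
a=m^9,\qquad\lambda_4=4m^5,\qquad\lambda_3=m^6 .
$$

**Lemma 3.** *Let $b\ge a$ and $\kappa=b^{-10}$. On a complex subspace $U\subseteq\mathbb C^d$, suppose that:*

1. *$\mathcal Q$ is an invariant space of quadratic forms, $\dim\mathcal Q\le b/m^2$, and $\operatorname{fl}(q)\le\kappa\|q\|$ for all $q\in\mathcal Q$;*
2. *$f$ is balanced of degree $k$, with $\|f\|=1$ and $\operatorname{fl}(f)\le a^{-10}$;*
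3. *$\|f\otimes_2q\|\le\kappa\|q\|$ on an invariant subspace $\mathcal Q'\subseteq\mathcal Q$ of codimension at most one;*
4. *$p$ is a form of degree $k-2$ with $\|p\|\le\kappa$.*

*Let $g$ be a standard Gaussian vector in the real Euclidean space of complex-linear maps $\mathbb C^m\to U$. With probability at least $0.99$, Lemma 2 yields a map $T$ with $\|T-g\|\le C_0b^2$ such that, for all unit $y$ and all $q\in\mathcal Q$,*

$$
{:}q{:}(Ty)=0,\qquad\big|{:}f{:}(Ty)+{:}p{:}(Ty)-\lambda_kG_k(y)\big|\le\frac{\lambda_k}{2m^2}.
$$

*Proof.* An invariant space of quadratic forms splits into a real space of forms $\psi^\dagger A\psi$, with $A$ Hermitian, and a complex space of forms $\operatorname{Re}\psi^TA'\psi$, with $A'$ symmetric. Choose orthogonal bases of the two parts of $\mathcal Q'$. If $\mathcal Q'\ne\mathcal Q$, its orthogonal complement in $\mathcal Q$ is an invariant line, and so is spanned by one further Hermitian form.

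For each of these matrices, take the real and imaginary parts of the entries of $T^\dagger AT$ or $T^TA'T$ on and above the diagonal. Discard zero forms and normalize the others. This gives at most $b$ orthonormal quadratic forms $B_l$ in the variable $T$. Their matrices are tensor products of $A$ or $A'$ with an $m\times m$ matrix, so $\operatorname{fl}(B_l)\le\kappa$. List first the at most $m^2\le a$ forms that do not come from $\mathcal Q'$.

For unit $y$, the map $\pi_y(T)=Ty$ has the isometry $\psi\mapsto\psi y^\dagger$ as its adjoint. Composition with $\pi_y$ therefore preserves norms and flattening norms, and commutes with Wick ordering. Put $f_y=f\circ\pi_y$ and $p_y=p\circ\pi_y$.

For $l>a$, the form $q_l(\psi)=B_l(\psi y^\dagger)$ lies in $\mathcal Q'$ and has norm at most 1. Thus $\|f_y\otimes_2B_l\|=\|f\otimes_2q_l\|\le\kappa$.

Let $\zeta\in\mathbb C^m$ have coordinates of modulus $m^{-1/2}$ with independent uniform phases, and set

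$$
f_*=\mathbb E_\zeta\big[G_k(\zeta)f_\zeta\big].
$$

Since $|G_k|\le1$, this form inherits the hypotheses of Lemma 2.

With $z=\zeta^\dagger y$, we have $\langle f_y,f_\zeta\rangle=\langle f,f(z\,\cdot)\rangle$. For $k=4$ this equals $|z|^4$. For $k=3$ it equals $|z|^2\operatorname{Re}z$, because $f(z\psi)=|z|^2(\operatorname{Re}z\,f(\psi)+\operatorname{Im}z\,f(i\psi))$ and $f(i\,\cdot)$ is orthogonal to $f$. Averaging over the phases gives

$$
\mathbb E_\zeta\big[G_4(\zeta)|z|^4\big]=4m^{-4}G_4(y),\qquad\mathbb E_\zeta\big[G_3(\zeta)|z|^2\operatorname{Re}z\big]=m^{-3}G_3(y).
$$

Hence $a\langle f_y,f_*\rangle=\lambda_kG_k(y)$.

Now apply Lemma 2. Each $q\circ\pi_y$ lies in the span of the $B_l$, which gives the first conclusion. The error in the second is a polynomial in $y$ of degree at most four, with $L^2$ norm $O(1)$. On the sphere, such polynomials form a rotation-invariant space of dimension $O(m^4)$. Its reproducing kernel equals this dimension on the diagonal, so the supremum of the error is $O(m^2)$. For large $m$, this is at most $\lambda_k/(2m^2)$. ∎

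## Appendix C. Proof of Theorem 1

Constants in this appendix may depend on $\alpha$ and the single-site POVM. For a distribution $p$ on outcomes, let $V_p(\psi)$ be the variance of $\langle\psi|X_o|\psi\rangle$. The maximally mixed state gives $p^0_o=\operatorname{tr}\Pi_o/d$, and

$$
V_{p^0}=\frac1d\Big(\tilde F-\frac{|\psi|^4}d\Big),\qquad\tilde F(\psi)=\operatorname{tr}\big[\psi\psi^\dagger\,\mathcal F^{-1}(\psi\psi^\dagger)\big].
$$

We have $\mathcal F=\mathcal F_1^{\otimes L}$, where $\mathcal F_1$ is positive definite and fixes the identity. Let $\mathcal F_1^{-1}$ have eigenvalues $w_i$ and orthonormal Hermitian eigenvectors $\tau_i$, with $w_0=1$ and $\tau_0=I/\sqrt D$. Put $A=\sum_iw_i$. Then

$$
F=\frac{\tilde F-|\psi|^4/d}{2(A^L-1)}
$$

is the width form of a shape, and $V_{p^0}=vF$ with $v=2(A^L-1)/d$.

**Lemma 4.** *There is $0<c\le1$ such that, for large $L$,*

$$
\|F\|\ge d^{-1+c},\qquad\operatorname{fl}(F)\le d^{-c}\|F\|,\qquad\operatorname{fl}(\Delta F)\le d^{-c}\|\Delta F\| .
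$$

*Proof.* A generic pure state gives positive probability to every outcome, so $\mathcal F_1$ maps it to a positive definite matrix. In particular, $\mathcal F_1$ does not preserve matrix rank.

Put $W=\sum_iw_i\tau_i\otimes\tau_i$. We claim that every flattening of this four-index tensor has rank at least two. One flattening represents $X\mapsto\mathcal F_1^{-1}(X^T)$ and has rank $D^2$. If a flattening of one index against three had rank one, that rank would be at most $D$. If one of the other two flattenings had rank one, then $\mathcal F_1^{-1}(X)$ would equal $BXB'$ or $BX^TB'$, with $B,B'$ invertible. Then $\mathcal F_1$ would preserve rank. This proves the claim.

Consequently, all flattenings of $W$ have operator norm at most $\vartheta\|W\|$ for some $\vartheta<1$.

The change from real coordinates to $(\psi,\bar\psi)/\sqrt2$ is unitary. In the new coordinates, the tensor of $\tilde F$ is the symmetrization of $4W^{\otimes L}$, padded with zeros. Writing $\mathbb F$ for the single-site swap, which commutes with $W$, we obtain

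$$
\operatorname{fl}(\tilde F)\le4(\vartheta\|W\|)^L,\qquad\|\tilde F\|^2=\tfrac43\Big(\|W\|^{2L}+(\operatorname{tr}W^2\mathbb F)^L\Big).
$$

The restriction of $W$ to the symmetric subspace is nonzero, so $\operatorname{tr}W^2\mathbb F>-\|W\|^2$. Hence $\|\tilde F\|\ge\|W\|^L$ for large $L$. The form $|\psi|^4/d$ has norm at most 2, while $\|W\|>1$. This proves the second bound and shows that $\|F\|\ge\frac14(\|W\|/A)^L$.

Cauchy–Schwarz gives $\|W\|/A\ge1/D$. Equality would make $\mathcal F_1$ the identity map, so the inequality is strict. The first bound follows.

Finally, $\Delta F$ is proportional to the Hermitian form with matrix $Z^{\otimes L}-I/d$, where $Z=\sum_iw_i\tau_i^2$. We have $Z\succeq I/D$ and $Z\ne I/D$. Thus $\|Z\|_\infty<\|Z\|$ and $\|I/D\|<\|Z\|$, which gives the third bound. ∎

**The encoding.** Choose the least $L$ with $d^c\ge m^{100}$. Apply Lemma 3 with $U=\mathbb C^d$, $b=a$, $f=F/\|F\|$, $\mathcal Q=\mathbb R\,\Delta F$, $\mathcal Q'=0$ and $p=0$.

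With probability $1-o(1)$, the Gaussian matrix $g$ also has the following two properties. First, all its singular values lie in $[1.2\sqrt d,2\sqrt d]$, by Chebyshev's inequality for $\|g^\dagger g-2dI\|$. Second,

$$
\operatorname{tr}(g^\dagger\Pi_og)\le m^2\operatorname{tr}\Pi_o\quad\text{for every }o.
$$

Indeed, the ratio of the two traces is an average of $\chi^2_{2m}$ variables. By Jensen's and Markov's inequalities, it exceeds $m^2$ with probability at most $2^me^{-m^2/4}$, and there are only $m^{O(1)}$ outcomes.

Since $\|T-g\|=O(m^{18})$, the singular values of $T$ lie in $[\sqrt d,3\sqrt d]$. Put $\epsilon_0=m^{40}/d$. The projector $P$ onto the range of $T$ satisfies $P\preceq TT^\dagger/d$, and so

$$
\operatorname{tr}(P\Pi_o)\le\epsilon_0\operatorname{tr}\Pi_o\quad\text{for every }o.\tag{7}
$$

By (2) and (6), $T$ is an encoding with $\theta_0=2$ and $\lambda=4m^5\|F\|$. All of this holds with probability at least $0.98$.

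Only half the error allowed by Definition 2 has been used, so it suffices to compute $T$ to inverse-polynomial accuracy. This takes polynomial time. All tensors have polynomially many entries, the average defining $f_*$ can be evaluated monomial by monomial, and the iteration in Lemma 2 converges geometrically.

Since $2\le\theta\le2+\lambda$, Lemmas 1 and 4 give

$$
\Big|\frac\nu\theta-1\Big|\ge\frac{\|F\|}{1200m}\ge\frac{m^{99}}{1200d},\tag{8}
$$

with $\nu>\theta$ exactly when $\Gamma$ has a $j$-clique.

**The experiment.** Take $\varepsilon=d^{-K}$ in (4), where $K\ge7$ is a sufficiently large constant. Output

$$
\varrho_0=\frac H{\operatorname{tr}H},\qquad N=\big\lceil\theta\,v\,d^2(\operatorname{tr}H)^2\big\rceil .
$$

Then $d^{4K}\le N\le d^{O(1)}$.

**The empirical covariance.** We have $I-P\preceq\varepsilon^2H\preceq I$. By (7), the outcome probabilities of $\varrho_0$ satisfy $p_o=(1+O(\epsilon_0))p^0_o$.

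There are polynomially many outcomes, each of inverse-polynomial probability. For large $K$, Chebyshev's inequality and a union bound show that, with probability $1-o(1)$, the observed frequencies also satisfy $\hat p_o=(1+O(\epsilon_0))p_o^0$.

A variance is the minimum over $z$ of $\sum_op_o(x_o-z)^2$, so relative bounds on probabilities pass to variances. Uniformly in $\psi$,

$$
V_p=(1+O(\epsilon_0))\,vF,\qquad V_{\hat p}=(1+O(\epsilon_0))\,vF.\tag{9}
$$

**The empirical center.** Put $\Xi=\hat\varrho-\varrho_0$. By (9) and $\theta\ge2$,

$$
\mathbb E\langle\psi|\Xi|\psi\rangle^2=\frac{V_p(\psi)}N\le\frac{F(\psi)}{d^2(\operatorname{tr}H)^2}.
$$

A Hermitian $r\times r$ matrix $X$ satisfies $\|X\|^2\le r(r+1)\,\mathbb E_y\langle y|X|y\rangle^2$, where $y$ is a uniform unit vector. Also, $F(Ty)=O(m^5)$ for unit $y$. Therefore

$$
\mathbb E\big\|\varrho_0^{-1/2}\Xi\varrho_0^{-1/2}\big\|^2\le(\operatorname{tr}H)^2\,\mathbb E\big(\|T^\dagger\Xi T\|^2+3\varepsilon^2d^2\|\Xi\|^2\big)=O\Big(\frac{m^7}{d^2}\Big).
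$$

With probability $1-o(1)$, it follows that

$$
(1-\epsilon_0)\varrho_0\preceq\hat\varrho\preceq(1+\epsilon_0)\varrho_0.\tag{10}
$$

**Conclusion.** As in (1), the ellipsoid (3) lies in $\mathcal S^+$ exactly when

$$
\max_{\psi\ne0}\frac{\chi^2\,V_{\hat p}(\psi)}{N\langle\psi|\hat\varrho|\psi\rangle^2}\le1 .
$$

By (9), (10) and $\chi=d+O(1)$, the left side equals $(1+O(\epsilon_0))\,\nu/\theta$. The gap (8) exceeds $\epsilon_0$ by a factor of order $m^{59}$. Containment therefore fails exactly when $\Gamma$ has a $j$-clique. ∎

## Appendix D. Proof of Theorem 3

We use three accuracy levels,

$$
\eta_2=\eta/d^2,\qquad\eta_1=\eta_2^2/d^6,\qquad\eta_0=\eta_1/d^6,
$$

and put $\Lambda=\lceil\log(2/\eta_0^2)\rceil$. Define, in this order,

$$
\beta_1=\frac{a^{-20}}6,\quad r_0=\frac\Lambda{\beta_1}+1,\quad b=m^2r_0,\quad\kappa=b^{-10},\quad\ell=\frac{5r_0\Lambda}{\kappa^2},
$$

$$
\beta_3=\Big(\frac\kappa{100\ell}\Big)^2,\qquad\beta_2=\frac{\beta_3^2}{9\Lambda},\qquad\beta=(\ell+1)\beta_3 .
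$$

These choices give $\beta\le\beta_1\kappa^2/16$.

The numbers $b$, $\ell$ and $\Lambda/\beta_i$ are bounded by fixed powers of $n\log(d/\eta)$. Since $s_\eta\le d^2$, the hypothesis of the theorem makes them all at most $d^{1/10}$ if $C$ is large enough. In particular, we may take $\|T\|\le d/2$ in Lemma 3.

Subspaces of $\mathbb C^d$ are complex below, and $f_U$ denotes the restriction of $f$ to $U$.

### D.1 Regularizing quadratic forms

**Lemma 5.** *Let $q_1,\dots,q_r$ be quadratic forms on $U$, with $r\le r_0$ and $\sum_i\|q_i\|^2\le\eta_0^{-2}$. Suppose that $\sum_iq_i\otimes q_i$ is invariant. Then there are a subspace $U'\subseteq U$ of codimension less than $\ell$ and an invariant space $\mathcal Q\subseteq\operatorname{span}\{(q_i)_{U'}\}$ such that:*

- *every $q\in\mathcal Q$ satisfies $\operatorname{fl}(q)\le\kappa\|q\|$;*
- *each $(q_i)_{U'}$ is within distance $\eta_0$ of $\mathcal Q$.*

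*Proof.* On the current subspace, let $\mathcal Q$ be the spectral subspace of $\sum_iq_i\otimes q_i$ for eigenvalues above $\eta_0^2$. It is invariant and has the second property. Let $K$ be the Gram matrix of the restricted forms. Every $q\in\mathcal Q$ can be written as $\sum_iz_iq_i$ with $\|q\|^2=z^TKz\ge\eta_0^2|z|^2$.

Suppose such a $q$ has $|q(u)|>\kappa\|q\|$ for a unit vector $u$. Pass to the complex orthogonal complement of $u$. The new Gram matrix satisfies $K'\preceq K$ and

$$
z^T(\eta_0^2I+K')z\le(1-\kappa^2/2)\,z^T(\eta_0^2I+K)z.
$$

Thus $\det(\eta_0^2I+K)$ is multiplied by at most $1-\kappa^2/2$. This determinant stays between $\eta_0^{2r}$ and $(2\eta_0^{-2})^r$. The process therefore stops after at most $4r\Lambda/\kappa^2<\ell$ steps. ∎

### D.2 The decomposition

Let $M$ be an invariant symmetric operator on the space of quadratic forms on $U$. Write $M=\sum_{i=1}^r\pm q_i\otimes q_i$ with orthogonal nonzero $q_i$, and put $[M]=\sum_i\pm q_i^2$. The map $M\mapsto[M]$ is tensor symmetrization, so it is an orthogonal projection.

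Choose $(U,M)$ to minimize

$$
\Phi(U,M)=\log\big(\|F_U-[M]\|^2+\eta_1^2\big)+\beta_1\operatorname{rank}M+\beta_2\|M\|^2+\beta_3\operatorname{codim}U .
$$

A minimizer exists because $\Phi$ is lower semicontinuous and has compact sublevel sets. Put $f=F_U-[M]$. Comparison with $(\mathbb C^d,0)$ gives

$$
\|f\|\le1,\qquad r\le\Lambda/\beta_1,\qquad\|M\|^2\le\Lambda/\beta_2,\qquad\operatorname{codim}U\le\Lambda/\beta_3.\tag{11}
$$

The tensor $\sum_iq_i\otimes q_i=|M|$ is invariant, and $\|q_i\|^2\le\|M\|\le d$. We will construct an encoding of strength at least $\eta_1$.

### D.3 A non-negligible quartic remainder

Suppose that $\|f\|\ge2\eta_1$. Apply Lemma 5 to $q_1,\dots,q_r$ and the invariant form $q_0=\Delta f/2$, whose norm is at most $6\sqrt{2d}$. Let $f'$ and $M'$ be the restrictions to the resulting subspace $U'$, and put $\gamma=\|f'\|$.

Under this restriction, none of the first three terms of $\Phi$ increases, and the last increases by at most $\ell\beta_3$. By minimality, none decreases by more than $\ell\beta_3<\beta_1$. Consequently,

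$$
\operatorname{rank}M'=r,\qquad\gamma\ge\eta_1,\qquad\|f\|^2-\gamma^2\le2\ell\beta_3\gamma^2.\tag{12}
$$

Consider one further move: either remove one complex dimension, or change $M'$ by an invariant symmetric operator of norm at most 1. By (11), either move increases the last two terms of $\Phi$ by at most $\beta_3$ in total. Let $M''$ and $f''$ be the new operator and remainder. Minimality and $\log x\le x-1$ give

$$
\frac{\gamma^2-\|f''\|^2}{\gamma^2+\eta_1^2}\le\beta+\beta_1(\operatorname{rank}M''-r).\tag{13}
$$

We use four moves. In the second and third, $P$ projects onto an invariant subspace of dimension one or two inside the relevant eigenspace. Such a subspace exists because the symmetry group is a circle.

*(i) Removing a direction.* Removing the complex line through a unit vector $u$ lowers the squared norm of the remainder by at least $\|f'(u,\cdot,\cdot,\cdot)\|^2$. By (13), this quantity is at most $2\beta\gamma^2$.

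*(ii) Adding an eigencomponent.* Regard $f'$ as an operator on quadratic forms, and let $x$ be an eigenvalue. Adding $xP$ to $M'$ lowers the squared norm of the remainder by at least $x^2$. Thus $x^2\le2(\beta+2\beta_1)\gamma^2\le6\beta_1\gamma^2$. Together with (i), this proves

$$
\operatorname{fl}(f')\le a^{-10}\gamma.\tag{14}
$$

*(iii) Deleting an eigencomponent.* Put $\tau=\beta_1/8$. Suppose $M'$ has an eigenvalue with $0<|x|<\tau\gamma$. Subtracting $xP$ lowers the rank and leaves $\|f''\|^2\le(1+\beta_1/2)\gamma^2$, contrary to (13). Hence the pseudoinverse $M'^+$ has operator norm at most $1/(\tau\gamma)$.

*(iv) Moving the range.* Let $\Pi$ project onto the range of $M'$, and put $Y=f'\Pi$. Consider

$$
M''=(I+\tau YM'^+)\,M'\,(I+\tau YM'^+)^T=M'+\tau(Y+Y^T)+\tau^2YM'^+Y^T .
$$

Its rank is at most $r$. By (iii), the last term has norm at most $\tau\|Y\|^2/\gamma\le\tau\|Y\|$. Therefore

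$$
\langle f',M''-M'\rangle\ge\tau\|Y\|^2,\qquad\|M''-M'\|\le3\tau\|Y\|.
$$

The squared norm of the remainder drops by at least $(2\tau-9\tau^2)\|Y\|^2\ge\tau\|Y\|^2$. By (13),

$$
\|f'\Pi\|^2\le2\beta\gamma^2/\tau\le\kappa^2\gamma^2.\tag{15}
$$

By (12), the range of $M'$ contains all the restricted forms $q_1,\dots,q_r$. Its intersection $\mathcal Q'$ with $\mathcal Q$ is therefore invariant and has codimension at most one in $\mathcal Q$.

Restriction also changes the Laplacian. Let $u$ run over a real orthonormal basis of $U\ominus U'$. Then

$$
p:=\tfrac12\Delta f'-(q_0)_{U'}=-6\sum_uf(u,u,\cdot,\cdot)_{U'} .
$$

Cauchy–Schwarz and (12) give

$$
\|p\|\le6\sqrt{2\ell}\,\big(\|f\|^2-\gamma^2\big)^{1/2}\le12\ell\sqrt{\beta_3}\,\gamma\le\kappa\gamma.\tag{16}
$$

By (14)–(16), Lemma 3 applies to $f'/\gamma$ and $p/\gamma$. For the resulting $T$, every $q(Ty)$ with $q\in\mathcal Q$ is constant on the unit sphere. Each $q_i(Ty)$, including $q_0(Ty)$, is thus within $\eta_0d^2$ of a constant. Since $|q_i(Ty)|\le d^{5/2}$ for $i\ge1$, the sum $[M](Ty)+q_0(Ty)$ is within $\eta_0d^6=\eta_1$ of a constant.

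By (6),

$$
F(Ty)=[M](Ty)+q_0(Ty)+{:}f'{:}(Ty)+{:}p{:}(Ty)+\text{const}.
$$

As $\eta_1\le\gamma\le\gamma\lambda_4/(2m^2)$, the matrix $T$ is an encoding of strength $\gamma\lambda_4\ge\eta_1$.

### D.4 A non-negligible cubic coupling

Now suppose that $\|f\|<2\eta_1$. For each vector $e$ in a real orthonormal basis of $U^\perp$, consider the balanced cubic form $f^e=F(e,\cdot,\cdot,\cdot)$. Choose $U_e$ among the subspaces $V\subseteq U$ to minimize

$$
\log\big(\|f^e_V\|^2+\eta_2^2\big)+\beta_3\operatorname{codim}_UV .
$$

Its codimension in $U$ is at most $\Lambda/\beta_3$.

Assume that $\|f^e_{U_e}\|\ge2\eta_2$ for some $e$. First restrict to a subspace of codimension at most one on which the linear form $\Delta(f^e_{U_e})$ vanishes. Then apply Lemma 5 to $q_1,\dots,q_r$. The resulting $U'$ has codimension at most $\ell$ in $U_e$. Put $f'=f^e_{U'}$ and $\gamma=\|f'\|$.

The arguments for the norm bounds in (12), for (i) and for (16) use only minimality under restriction. They now give

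$$
\gamma\ge\eta_2,\qquad\operatorname{fl}(f')\le\sqrt{2\beta}\,\gamma\le\kappa\gamma,\qquad\|\Delta f'/2\|\le\kappa\gamma .
$$

Here we used that every flattening of a cubic separates one index from the other two.

Apply Lemma 3 with $k=3$, the form $f'/\gamma$, $p=\Delta f'/(2\gamma)$ and $\mathcal Q'=\mathcal Q$. For unit $y$, we obtain

$$
|f^e(Ty)-\gamma\lambda_3G_3(y)|\le\frac{\gamma\lambda_3}{2m^2}.
$$

As before, $[M](Ty)$ is within $\eta_1$ of a constant. Since $\|f\|<2\eta_1$, the value $F(Ty)$ is within $3\eta_1d^4$ of that constant.

Put $\vartheta=\gamma/d^2$ and $T'y=Ty+\vartheta y_0e$. Write $y_0=|y_0|z$ with $|z|=1$. Invariance of $F$ gives

$$
F(y_0e,Ty,Ty,Ty)=|y_0|\,f^e(T\bar zy),\qquad\text{and}\qquad|y_0|\,G_3(\bar zy)=G_4(y).
$$

Expand $F(T'y)$ in powers of $\vartheta$. The linear term equals $\lambda G_4(y)$ up to an error $\lambda/(2m^2)$, where $\lambda=4\vartheta\gamma\lambda_3$. The other errors total at most

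$$
3\eta_1d^4+11\vartheta^2d^2\le14\vartheta\gamma\le\frac\lambda{2m^2}.
$$

Thus $T'$ is an encoding of strength $\lambda\ge\eta_1$.

### D.5 The remaining case and the reduction

It remains to exclude the case in which $\|f\|<2\eta_1$ and $\|f^e_{U_e}\|<2\eta_2$ for every $e$. Let $U_*$ be the intersection of $U$ with all the $U_e$. Its real codimension $h$ is at most $2\Lambda/\beta_3+(2\Lambda/\beta_3)^2$.

Extend the $q_i$ to $\mathbb C^d$ by orthogonal projection onto $U$. Write $F-[M]$ in a real orthonormal basis adapted to $U_*\subseteq U$ and containing the vectors $e$.

An entry with at most one index outside $U_*$ is an entry either of $f$ or of some $f^e_{U_*}$. Together, these entries have norm at most $2\eta_1+4\sqrt{2d}\,\eta_2\le\eta$.

The other entries can be grouped into at most $h^2$ products $(x_ix_{i'})\,q_{ii'}$. Here $x_i,x_{i'}$ are coordinates outside $U_*$, and $|q_{ii'}|\le6(1+\|M\|)$ on the unit sphere. Split these products, and the terms of $[M]$, into equal pieces whose factors are bounded by 1. This gives

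$$
s_\eta(\mathcal E)\le(r+h^2)\,\big\lceil6+6\|M\|\big\rceil=\big(n\log(d/\eta)\big)^{O(1)}.
$$

The exponent is absolute, so this contradicts the hypothesis for large $C$.

An encoding $T$ of strength $\lambda\ge\eta_1$ therefore exists, and it does not depend on the graph. Given $(\Gamma,j)$, take $\varepsilon=\eta_0$ in (4) and output

$$
\hat\varrho=\frac H{\operatorname{tr}H},\qquad t=\frac1{\sqrt\theta\,\operatorname{tr}H}.
$$

Since $\operatorname{tr}H\ge\eta_0^{-2}$ and $\theta\ge\eta_1/40$, we have $t\le d$. By (1) and Lemma 1, $\mu<0$ exactly when $\Gamma$ has a $j$-clique. In both cases,

$$
|\mu|\ge\operatorname{mineig}(\hat\varrho)\,\big|1-\sqrt{\nu/\theta}\big|\ge(\eta/d)^{O(1)} .
$$

All norms and condition numbers involved are at most $(d/\eta)^{O(1)}$. It is therefore enough to store $T$, $\theta_0$ and $\lambda$ in the circuit with $O(\log(d/\eta))$ digits, and to round the output to comparable accuracy while preserving its trace. Increasing $C$ once more ensures $|\mu|\ge(\eta/d)^C$. ∎
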